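\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\neff}{N_{\mathrm{eff}}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\irre}{\mathcal{L}_{\mathtt{Irred}}}
\newcommand{\appr}{\mathcal{L}_{\mathtt{Approx}}}
\newcommand{\excess}{\mathcal{L}_{\mathtt{Excess}}}
\newcommand{\bias}{\mathtt{Bias}}
\newcommand{\vari}{\mathtt{Var}}
\newcommand{\err}{\mathcal{E}}

\title{Scaling Laws for Multiple and Kernel Regression:\\ An Elementary Proof}
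\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test loss of a large model tends to fall as a power of its size and of the amount of training data. Sketched regression with a power-law spectrum of degree $a>1$ is a standard setting in which this can be proved. With sketch dimension $M$ and $N$ steps of stochastic gradient descent (SGD) from initial stepsize $\gamma$, the reducible error has order $M^{1-a}+(\gamma N/\log N)^{-(a-1)/a}$. This law is due to Lin et al.\ for scalar labels, and Chen et al.\ extended it to multiple and kernel regression. Their proofs rest on the spectrum of the sketched covariance and on an imported sharp risk bound for SGD. We give a short, self-contained proof of both the upper and the lower bound that needs neither. The sketch is handled by scalar chi-square tail bounds. One triangle inequality bounds the approximation and bias errors together, and one trace controls both the matching lower bound and the noise of SGD.
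\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

The training of large language models is planned with scaling laws, which predict the test loss from the number of parameters and the number of samples~\cite{kmh20,hbm22}. Lin, Wu, Kakade, Bartlett and Lee~\cite{lwk24} proved such a law for a linear predictor that is trained by one-pass SGD on a Gaussian sketch of its input. The main theorem of Chen, Guo, Li, Liang, Shi and Song~\cite[Theorem~4.6]{cgl25} extends it to vector-valued labels. It says that, with probability $1-e^{-\Omega(M)}$ over the sketch $R$,
\begin{align}\label{eq:law}
\E[\loss_R(V_N)]=\sigma^2+\Theta\Big(\frac1{M^{a-1}}\Big)+\Theta\Big(\frac1{(\neff\gamma)^{(a-1)/a}}\Big),\qquad \neff=N/\log_2N .
\end{align}

Both papers split the error into approximation, bias and variance, and bound each part from both sides. The split is made at the best sketched predictor, whose formula contains the inverse of the sketched covariance $RGR^\top$. Much of the work then goes into controlling this random inverse, although SGD never computes it. This suggests the following question.
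\begin{center}
{\it Can the scaling law be proved without locating the eigenvalues of the sketched covariance?}
\end{center}

We show that it can. Let $T=\Theta(\neff\gamma)$ be the sum of the stepsizes, and let $k\approx\min\{M,T^{1/a}\}$. On average, SGD multiplies the initial error by a contraction $\Pi$ of the input space, and $D=\tr[I-\Pi]$ counts the directions that have been learned. The proof consists of three observations. First, each input coordinate can be read off the sketch with bounded weights and squared error $O(M^{-a})$, so training reduces its error to $O(M^{-a}+1/T)$. Second, the diagonal of $\Pi$ shows that $D=O(k)$, and at least half of the first $2D$ directions remain unlearned. Third, no sample has weight above $2/\neff$ in the last iterate, so the noise costs $O(D/\neff)$.

The paper makes three contributions.
\begin{itemize}
\item We prove Eq.~\eqref{eq:law} from first principles in five short lemmas (Theorem~\ref{thm:main}). One event of probability $1-e^{-M}$ serves all $N$ and $\gamma$. Table~\ref{tab:compare} lists the tools that become unnecessary.
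\item We recover the separate error bounds of \cite[Theorem~4.5]{cgl25} with two more lemmas (Theorem~\ref{thm:parts}).
\item We deduce the law for kernel regression (Corollary~\ref{cor:kernel}).
\end{itemize}
The statement in \cite{cgl25} leaves some conditions implicit, including a noise bound on which its proof relies. We write them out, and Appendix~\ref{app:conditions} shows that the result is false without them.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.2\linewidth}|p{0.38\linewidth}|p{0.32\linewidth}}
Task & Route of \cite{lwk24,cgl25} & This paper\\\hline
Randomness of the sketch & Matrix concentration, two-sided bounds on all eigenvalues of $RGR^\top$, and eigenvalue ratios of its tail part & Scalar chi-square tails (Lemma~\ref{lem:sketch})\\\hline
Approximation and bias, upper bound & Two block computations with the Woodbury identity & One triangle inequality (Lemma~\ref{lem:upper})\\\hline
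Approximation and bias, lower bound & Two uses of von Neumann's trace inequality, and the spectrum of $RG^2R^\top$ & Cauchy--Schwarz on the diagonal of $\Pi$ (Lemma~\ref{lem:lower})\\\hline
Noise of SGD & Imported from \cite[Corollary~3.4]{wzb22b} & Martingale orthogonality and a telescoping sum (Lemmas~\ref{lem:risk}, \ref{lem:weights})
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work and credits the ideas we borrow. Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:bias} bounds the approximation and bias errors, and Section~\ref{sec:variance} bounds the variance error, which finishes the proof of the scaling law. Section~\ref{sec:excess} separates the individual error terms. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

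\subsection{Scaling Laws}

The empirical laws of \cite{kmh20,hbm22} led to solvable models with power-law spectra~\cite{mrs22,bap24,ppxp24}. The closest works to ours are \cite{lwk24}, where the model and the rate in Eq.~\eqref{eq:law} are established, and its extension \cite{cgl25}. Later papers treat data reuse~\cite{lwb25}, general stepsize schedules~\cite{lch25} and varying batch sizes~\cite{czz26}. They continue to rely on spectral estimates for the sketched covariance; see, for example, \cite[Lemmas~K.8 and~K.9]{czz26}. Resolvent methods give finer asymptotics in related regimes~\cite{ppxp24,wbg26}. We know of no earlier proof of Eq.~\eqref{eq:law} that avoids both kinds of tools.

\subsection{Regression Problems}

Geometrically decaying stepsizes for least squares were analyzed in \cite{gkkn19}, and sharp dimension-free bounds for the last iterate were obtained in \cite{wzb22a,wzb22b}. Our Lemmas~\ref{lem:risk}, \ref{lem:weights} and~\ref{lem:var} reprove the part of those bounds that is needed here. For constant stepsizes with averaging, a simplified analysis is given in \cite{mmo25}.

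Several of our ingredients are known. The identity in Eq.~\eqref{eq:volterra} is a form of the Volterra equation for the risk of SGD, and closing it by the smallness of its kernel is standard~\cite{ppxp24,lch25,wbg26}. Our squared weights, summed over the spectrum, are the influences of \cite{czz26}. Inverting the leading block of a Gaussian sketch is a basic device of randomized low-rank approximation~\cite{hmt11}. Measuring that inverse by the distance from one column to the span of the others is the idea behind the negative second moment identity~\cite{tv10}. Approximants of small norm and effective dimensions are familiar from kernel methods~\cite{bac17,cdv07}. Our contribution is the short route through these ideas, in particular the joint treatment of approximation and bias in Section~\ref{sec:bias}.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:facts} gives the only concentration bounds we use. Section~\ref{sec:model} defines the regression problems. Section~\ref{sec:sgd} defines the algorithm and its error terms.

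\subsection{Notations}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$-th coordinate vector. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_H^2=\tr[X^\top HX]$. The constants in $O,\Omega,\Theta$ depend only on $a,c_1,c_2$ from Assumption~\ref{ass:power}, and on the constants in any hypothesis that is itself written in this notation. They never depend on $d,p,M,N$ or $\gamma$.

\subsection{Useful Facts}\label{sec:facts}

The following Chernoff bounds are crude forms of those in \cite{lm00}.

\begin{fact}[Chi-square tails]\label{fact:chi}
Let $z_1,z_2,\dots$ be independent standard Gaussians, and let $\alpha,t,\epsilon>0$.
\begin{itemize}
\item Part 1. If $\alpha_j\in[0,\alpha]$ are summable, then $\Pr[\sum_j\alpha_jz_j^2>2\sum_j\alpha_j+4\alpha t]\le e^{-t}$.
\item Part 2. $\Pr[\sum_{j\le n}z_j^2<\epsilon n]\le(e\epsilon)^{n/2}$.
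\end{itemize}
\end{fact}
\begin{proof}
For $s<1/2$ we have $\E[e^{sz_1^2}]=(1-2s)^{-1/2}$, which is at most $e^{2s}$ when $0\le s\le1/4$. Apply Markov's inequality to $\exp(\sum_j\alpha_jz_j^2/(4\alpha))$ for Part 1, and to $\exp(-\sum_{j\le n}z_j^2/(2\epsilon))$ for Part 2.
\end{proof}

\subsection{Multiple and Kernel Regression}\label{sec:model}

\begin{definition}[Sketched regression]\label{def:model}
Let $(x,y)\in\R^d\times\R^p$ have distribution $P$, and let $G:=\E[xx^\top]$. Let $R\in\R^{M\times d}$ have independent $\N(0,1/M)$ entries, and call its columns $r_1,r_2,\dots$. For $W\in\R^{d\times p}$ and $V\in\R^{M\times p}$, put
\begin{align*}
\loss(W):=\E_{(x,y)\sim P}[\|W^\top x-y\|^2],\qquad \loss_R(V):=\loss(R^\top V).
\end{align*}
In kernel regression, $p=1$ and $x$ is replaced by a feature vector $\phi(x)\in\R^d$.
\end{definition}

The law of $R$ and the assumptions below are invariant under rotations. We therefore take $G=\diag(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\dots>0$, and write $x=G^{1/2}g$.

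We allow $d=\infty$. Under our assumptions, $g$ is then a sequence of independent standard Gaussians, and $\langle g,v\rangle$ is an almost surely convergent series for each $v\in\ell^2$. The arrays $R$ and $W^*$ enter only through $G^{1/2}R^\top$ and $G^{1/2}W^*$, whose Frobenius norms are almost surely finite. The proofs are the same for finite and infinite $d$.

\subsection{One-pass SGD and Error Decomposition}\label{sec:sgd}

We use the initialization and the schedule of \cite{lwk24}, whose algorithm \cite{cgl25} adopts.

\begin{definition}[One-pass SGD]\label{def:sgd}
Let $N\ge2$, $\neff:=N/\log_2N$ and $\gamma_t:=\gamma\,2^{-\lfloor t/\neff\rfloor}$ for $0\le t\le N$. Given independent samples $(x_t,y_t)$ from $P$, set $V_0:=0$ and
\begin{align*}
V_t:=V_{t-1}-\gamma_tRx_t\,(V_{t-1}^\top Rx_t-y_t)^\top,\qquad t\in[N].
\end{align*}
\end{definition}

\begin{fact}[Stepsizes]\label{fact:steps}
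Let $N':=N-\lfloor\neff\rfloor\ge0$ and $T:=\sum_{t=1}^N\gamma_t$. For $0\le s\le N$, the following hold.
\begin{itemize}
\item Part 1. If $s\le N'$, each of the $\lfloor\neff\rfloor\ge\neff/2$ stepsizes after $\gamma_s$ is at least $\gamma_s/2$.
\item Part 2. If $s\ge N'$, then $\gamma_s\le4\gamma/N$.
\item Part 3. $\sum_{t>s}\gamma_t\le3\neff\gamma_s$.
\end{itemize}
In particular, $\neff\gamma/4\le T\le3\neff\gamma$.
\end{fact}
\begin{proof}
Note that $1\le\neff\le N$. Within $\neff$ steps, $\lfloor t/\neff\rfloor$ grows by at most one, which gives Part 1. Next, $\gamma2^{-t/\neff}\le\gamma_t\le2\gamma2^{-t/\neff}$. This gives Part 2 because $2^{-N/\neff}=1/N$, and Part 3 because $2\int_s^\infty2^{-t/\neff}\,\mathrm{d}t\le3\neff2^{-s/\neff}$. For the last claim, take $s=0$.
\end{proof}

The next definition collects the error terms of \cite{cgl25}. It is used only for Theorem~\ref{thm:parts}.

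\begin{definition}[Error decomposition]\label{def:decomp}
Let $\irre:=\min\loss$, $\appr:=\min\loss_R-\min\loss$ and $\excess:=\loss_R(V_N)-\min\loss_R$. Let $\mu_1,\dots,\mu_M$ be the eigenvalues of $RGR^\top$. Let $V^*:=(RGR^\top)^{-1}RGW^*$, where $W^*$ minimizes $\loss$, and put
\begin{align*}
\bias:=\E_{W^*}\Big\|\prod_{t=1}^N(I-\gamma_tRGR^\top)V^*\Big\|_{RGR^\top}^2,\qquad
\vari:=\frac1{\neff}\sum_{j=1}^M\min\{1,\neff\gamma\mu_j\}^2 .
\end{align*}
\end{definition}

Our own analysis takes place in the input space $\R^d$, and uses the following quantities.

\begin{definition}[Contraction and weights]\label{def:filter}
Let $A:=G^{1/2}R^\top$ and $K:=AA^\top$, so that $K_{ii}=\lambda_i\|r_i\|^2$. Since $A^\top A=RGR^\top$, for $d\ge M$ we can write $K=\sum_{j=1}^M\mu_jv_jv_j^\top$ with orthonormal $v_j$, and almost surely every $\mu_j$ is positive. For $1\le s\le t\le N$, put
\begin{align*}
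\Pi_t:=\prod_{l=1}^t(I-\gamma_lK),\qquad w_{s,t}(\mu):=\gamma_s\mu\prod_{l=s+1}^t(1-\gamma_l\mu).
\end{align*}
With $\Pi:=\Pi_N$, define
\begin{align*}
B:=\|\Pi G^{1/2}\|_F^2,\qquad D:=\tr[I-\Pi],\qquad S:=\sum_{j=1}^M\sum_{s=1}^Nw_{s,N}(\mu_j)^2,\qquad k:=\big\lceil\min\{M,T^{1/a}\}\big\rceil .
\end{align*}
\end{definition}

Here $B$ is the error of gradient descent on the population loss, $D$ is the number of learned directions, and $S$ measures how much gradient noise reaches the last iterate.

\section{Main Results}\label{sec:main}

Section~\ref{sec:main_multi} treats multiple regression, and Section~\ref{sec:main_kernel} treats kernel regression.

\subsection{Scaling Law for Multiple Regression}\label{sec:main_multi}

The parameter $W^*$ is random, and $P$ is the distribution of the data given $W^*$. The sketch is independent of both. Expected errors are taken over $W^*$ and the samples, with $R$ fixed.

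\begin{assumption}[Gaussianity]\label{ass:gauss}
Under $P$, we have $x\sim\N(0,G)$.
\end{assumption}

\begin{assumption}[Well-specified model]\label{ass:noise}
The noise $\xi:=y-W^{*\top}x$ satisfies $\E[\xi\mid x]=0$ and $\E[\|\xi\|^2]=\sigma^2$. For some constants $0\le\nu_0\le\nu<\infty$, we have $\nu_0G\preceq\E[\|\xi\|^2xx^\top]\preceq\nu G$. Equivalently, $\E[\|\xi\|^2\langle g,v\rangle^2]\in[\nu_0,\nu]$ for every unit vector $v$.
\end{assumption}

The choice $\nu_0=0$ is always valid, and it suffices for the scaling law. The bound by $\nu G$ is the noise condition of \cite[Assumption~7.1]{cgl25}, on which the upper bound there depends through its Lemma~7.4. If $\xi$ is independent of $x$, then $\nu_0=\nu=\sigma^2$.

\begin{assumption}[Parameter prior]\label{ass:prior}
$\E[W^*W^{*\top}]=I$.
\end{assumption}

\begin{assumption}[Power-law spectrum]\label{ass:power}
For some $a>1$ and $c_1,c_2>0$, every eigenvalue of $G$ satisfies $c_1i^{-a}\le\lambda_i\le c_2i^{-a}$.
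\end{assumption}

In particular, $\sum_{i\ge n}\lambda_i=O(n^{1-a})$ for all $n\ge1$. We first state the bounds on the separate error terms.

\begin{theorem}[Generalization error bounds; Theorem~4.5 of \cite{cgl25}]\label{thm:parts}
There is a constant $c=c(a,c_1,c_2)\in(0,1]$ with the following property. Suppose that
\begin{itemize}
\item Assumptions~\ref{ass:gauss}--\ref{ass:power} hold;
\item $M\ge1$ and $2M\le d\le\infty$;
\item $V_N$ is given by Definition~\ref{def:sgd}, with $0<\gamma\le c$.
\end{itemize}
Then, with probability at least $1-e^{-M}$ over $R$, for all such $N$ and $\gamma$ at once:
\begin{itemize}
\item Part 1. $\irre=\sigma^2$.
\item Part 2. $\E[\appr]=\Theta(M^{1-a})$.
\item Part 3. If $\sigma^2=\Omega(1)$ and $\nu_0,\nu=\Theta(\sigma^2)$, then $\E[\excess]=\Theta(\bias+\sigma^2\vari)$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Part 1.} Since $\E[\xi\mid x]=0$, expanding the square gives
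\begin{align}\label{eq:loss}
\loss(W)=\sigma^2+\|G^{1/2}(W-W^*)\|_F^2 .
\end{align}

{\bf Part 2.} This is Part 1 of Lemma~\ref{lem:split}.

{\bf Part 3.} By Part 2 of Lemma~\ref{lem:split}, $\E[\excess]-\bias=\E[\loss_R(V_N)]-\sigma^2-B$. The right side is $\Theta(\sigma^2S)$ by Lemma~\ref{lem:risk}, and $S=\Theta(\vari)$ by Lemma~\ref{lem:var}.
\end{proof}

Our main result is the scaling law itself. Its proof uses only the five lemmas of Sections~\ref{sec:bias} and~\ref{sec:variance}, and does not pass through the error decomposition.

\begin{theorem}[Scaling law for multiple regression; Theorem~4.6 of \cite{cgl25}]\label{thm:main}
Suppose that the three conditions of Theorem~\ref{thm:parts} hold, and let $\rho:=M^{1-a}+(1+\neff\gamma)^{-(a-1)/a}$. Then, with probability at least $1-e^{-M}$ over $R$, for all $N\ge2$ and $0<\gamma\le c$ at once,
\begin{align*}
\Omega(\rho)\le\E[\loss_R(V_N)]-\sigma^2\le O((1+\gamma\nu)\rho).
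\end{align*}
In particular, if $\nu=O(1)$ and $\neff\gamma=\Omega(1)$, then
\begin{align*}
\E[\loss_R(V_N)]=\sigma^2+\Theta\Big(\frac1{M^{a-1}}\Big)+\Theta\Big(\frac1{(\neff\gamma)^{(a-1)/a}}\Big).
\end{align*}
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:sketch}. By Lemma~\ref{lem:risk},
\begin{align*}
B\le\E[\loss_R(V_N)]-\sigma^2\le B+O(1+\nu)\,S .
\end{align*}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $B=\Theta(k^{1-a})$. Moreover,
\begin{align*}
S\le 2D/\neff=O(Tk^{1-a}/\neff)=O(\gamma k^{1-a}),
\end{align*}
where the first step is Lemma~\ref{lem:weights}, the second is Lemma~\ref{lem:lower}, and the third is Fact~\ref{fact:steps}. The same fact gives $k=\Theta(\min\{M,(1+\neff\gamma)^{1/a}\})$, so $k^{1-a}=\Theta(\rho)$.
\end{proof}

\subsection{Scaling Law for Kernel Regression}\label{sec:main_kernel}

The kernel setting of \cite{cgl25} is a special case.

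\begin{corollary}[Scaling law for kernel regression]\label{cor:kernel}
Suppose that
\begin{itemize}
\item $\phi(x)\sim\N(0,\Phi)$, where $\Phi$ has the spectrum of Assumption~\ref{ass:power};
\item $y=\langle w^*,\phi(x)\rangle+\xi$, where $\E[w^*w^{*\top}]=I$, $\E[\xi\mid x]=0$ and $\E[\xi^2]=\sigma^2$;
\item $\nu_0\Phi\preceq\E[\xi^2\phi(x)\phi(x)^\top]\preceq\nu\Phi$.
\end{itemize}
Then Theorems~\ref{thm:parts} and~\ref{thm:main} hold for the predictor $x\mapsto\langle v,R\phi(x)\rangle$, with $\Phi$ in place of $G$.
\end{corollary}
\begin{proof}
The tower property gives $\E[\xi\mid\phi(x)]=0$. Hence the pair $(\phi(x),y)$ satisfies Assumptions~\ref{ass:gauss}--\ref{ass:power} with $p=1$.
\end{proof}

\section{Approximation and Bias Error Bounds for Multiple Regression}\label{sec:bias}

This section shows that $B=\Theta(k^{1-a})$. Section~\ref{sec:sketch} contains all that we need about the randomness of $R$. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound.

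\subsection{Two Properties of the Sketch}\label{sec:sketch}

The columns of $R$ are short on average, and each input coordinate is close to a linear function $\langle b_i,Rx\rangle$ of the sketch with bounded weights.

\begin{lemma}[Good sketches]\label{lem:sketch}
With probability at least $1-e^{-M}$, both of the following hold.
\begin{itemize}
\item Part 1. For every $n\in[M]$, we have $\sum_{j\ge n}\lambda_j\|r_j\|^2=O(n^{1-a})$.
\item Part 2. For every $i$, some $b_i\in\R^M$ has $\|b_i\|^2=O(1)$ and $\|Ab_i-G^{1/2}e_i\|^2=O(M^{-a})$.
\end{itemize}
\end{lemma}
\begin{proof}
We apply Fact~\ref{fact:chi} at most $2M$ times, with $t=3M$ and $\epsilon=e^{-13}$. Each application fails with probability at most $e^{-3M}$, and $2Me^{-3M}\le e^{-M}$.

{\bf Part 1.} The sum is a combination of independent squared Gaussians, in which each weight $\lambda_j/M\le\lambda_n/M$ occurs $M$ times. By Part 1 of Fact~\ref{fact:chi}, it is at most $2\sum_{j\ge n}\lambda_j+12\lambda_n=O(n^{1-a})$.

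{\bf Part 2.} Let $h:=\lfloor M/2\rfloor$. For $i>h$ we take $b_i=0$, since $\lambda_i=O(M^{-a})$.

For $i\le h$, let $q$ be the component of $r_i$ orthogonal to the other columns among $r_1,\dots,r_h$. Given those columns, $M\|q\|^2$ is chi-square with $M-h+1\ge M/2$ degrees of freedom. So $\|q\|^2\ge\epsilon/2$ by Part 2 of Fact~\ref{fact:chi}. Put $b_i:=q/\|q\|^2$. Then $\|b_i\|^2\le2/\epsilon$, $\langle b_i,r_i\rangle=1$, and $\langle b_i,r_j\rangle=0$ for all other $j\le h$. Therefore
\begin{align*}
\|Ab_i-G^{1/2}e_i\|^2=\sum_{j>h}\lambda_j\langle b_i,r_j\rangle^2
\le\frac{\|b_i\|^2}M\Big(2\sum_{j>h}\lambda_j+12M\lambda_{h+1}\Big)=O(M^{-a}).
\end{align*}
The second step is Part 1 of Fact~\ref{fact:chi}. It applies because, given $r_1,\dots,r_h$, the numbers $\langle b_i,r_j\rangle$ with $j>h$ are independent $\N(0,\|b_i\|^2/M)$ variables.
\end{proof}

From here to the end of Section~\ref{sec:excess}, we assume the three conditions of Theorem~\ref{thm:parts} and fix such a sketch. Part 1 with $n=1$ says that $\tr[K]=O(1)$. We choose $c$ so that $\gamma\le c$ implies
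\begin{align}\label{eq:small}
\gamma\tr[K]\le1/4 .
\end{align}
For every eigenvalue $\mu$ of $K$, the product $\prod_t(1-\gamma_t\mu)$ then lies between $\max\{0,1-T\mu\}$ and $e^{-T\mu}$. Since $\mu e^{-2T\mu}\le1/T$, we get
\begin{align}\label{eq:filter}
0\preceq\Pi\preceq I,\qquad I-\Pi\preceq TK,\qquad \|\Pi A\|^2=\|\Pi K\Pi\|\le1/T .
\end{align}
We also record that
\begin{align}\label{eq:k}
(k-1)(1/T+M^{-a})\le2^ak^{1-a}.
\end{align}
This is trivial for $k=1$. Otherwise it follows from $(k-1)^a<\min\{T,M^a\}$ and $k-1\ge k/2$.

\subsection{Upper Bound}\label{sec:upper}

\begin{lemma}[Upper bound on approximation and bias]\label{lem:upper}
$B=O(k^{1-a})$.
\end{lemma}
\begin{proof}
For each $i$, we have
\begin{align*}
\|\Pi G^{1/2}e_i\|^2\le2\|\Pi Ab_i\|^2+2\|\Pi(Ab_i-G^{1/2}e_i)\|^2=O(1/T+M^{-a}),
\end{align*}
where the first step is the triangle inequality, and the second uses Eq.~\eqref{eq:filter} and Part 2 of Lemma~\ref{lem:sketch}. By Eq.~\eqref{eq:k}, the columns $i<k$ contribute $O(k^{1-a})$ to $B$. The other columns contribute at most $\sum_{i\ge k}\lambda_i=O(k^{1-a})$, because $\|\Pi\|\le1$.
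\end{proof}

\subsection{Lower Bound}\label{sec:lower}

For the lower bound we look only at the diagonal of $\Pi$.

\begin{lemma}[Lower bound on approximation and bias]\label{lem:lower}
$D=O(Tk^{1-a})$ and $B=\Omega(k^{1-a})$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:filter}, we have $0\le1-\Pi_{ii}\le\min\{1,T\lambda_i\|r_i\|^2\}$. Hence
\begin{align*}
D\le(k-1)+T\sum_{i\ge k}\lambda_i\|r_i\|^2=O(Tk^{1-a}),
\end{align*}
where the second step uses Eq.~\eqref{eq:k} and Part 1 of Lemma~\ref{lem:sketch}. Also $0<D\le M$, since $I-\Pi$ has rank $M$ and eigenvalues in $[0,1]$. Either $T\le k^a$ or $k=M$, and in both cases $D=O(k)$.

Let $n:=\lceil D\rceil$. Then $n=O(k)$, $2n\le2M\le d$, and $\sum_{i\le2n}\Pi_{ii}\ge2n-D\ge n$. Consequently,
\begin{align*}
B\ge\lambda_{2n}\sum_{i\le2n}\Pi_{ii}^2\ge\lambda_{2n}\cdot\frac{n^2}{2n}=\Omega(n^{1-a})=\Omega(k^{1-a}),
\end{align*}
where the first step keeps only $2n$ diagonal entries of $\Pi G^{1/2}$, and the second is Cauchy--Schwarz.
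\end{proof}

\section{Variance Error Bounds for Multiple Regression}\label{sec:variance}

Section~\ref{sec:risk} shows that the error of SGD exceeds $B$ by at most a multiple of $S$, and Section~\ref{sec:weights} bounds $S$ in terms of $D$. Both use the fact that the weights telescope. For $\mu\in\{\mu_1,\dots,\mu_M\}$,
\begin{align}\label{eq:telescope}
0\le w_{s,t}(\mu)\le\gamma_s\mu,\qquad\sum_{s=1}^tw_{s,t}(\mu)=1-\prod_{s=1}^t(1-\gamma_s\mu)\le1 .
\end{align}

\subsection{From SGD to Gradient Descent}\label{sec:risk}

\begin{lemma}[Error of SGD]\label{lem:risk}
$\nu_0S\le\E[\loss_R(V_N)]-\sigma^2-B\le(4\tr[G]+2\nu)\,S$.
\end{lemma}
\begin{proof}
Let $U_t:=AV_t-G^{1/2}W^*$ and $\err_t:=\E\|U_t\|_F^2$. Then $\err_0=\tr[G]$, and $\E[\loss_R(V_t)]=\sigma^2+\err_t$ by Eq.~\eqref{eq:loss}. Write $x_t=G^{1/2}g_t$ and $\xi_t=y_t-W^{*\top}x_t$. Multiplying the SGD update by $A$ gives
\begin{align*}
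U_t=(I-\gamma_tK)U_{t-1}+\gamma_tKZ_t,\qquad Z_t:=(I-g_tg_t^\top)U_{t-1}+g_t\xi_t^\top .
\end{align*}

Fix a unit vector $v$. Given $W^*$ and the first $t-1$ samples, $Z_t^\top v$ has mean zero. Its second moment is
\begin{align}\label{eq:increment}
\E\|Z_t^\top v\|^2=\err_{t-1}+\E\|U_{t-1}^\top v\|^2+\E[\|\xi_t\|^2\langle g_t,v\rangle^2]\in[\nu_0,\ 2\err_{t-1}+\nu].
\end{align}
Here the cross term vanishes because $\E[\xi\mid x]=0$. The first two terms come from the Gaussian identity $\operatorname{Var}(\langle g,u\rangle\langle g,v\rangle)=\|u\|^2+\langle u,v\rangle^2$, applied to each column $u$ of $U_{t-1}$. By induction, every $\err_t$ is finite.

Unrolling the recursion gives $U_t=-\Pi_tG^{1/2}W^*+\sum_{j}\sum_{s\le t}w_{s,t}(\mu_j)\,v_jv_j^\top Z_s$. Martingale differences are orthogonal, and so are the $v_j$. With Assumption~\ref{ass:prior}, we obtain
\begin{align}\label{eq:volterra}
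\err_t=\|\Pi_tG^{1/2}\|_F^2+\sum_{j=1}^M\sum_{s=1}^tw_{s,t}(\mu_j)^2\,\E\|Z_s^\top v_j\|^2 .
\end{align}
By Eqs.~\eqref{eq:telescope} and~\eqref{eq:small}, the squared weights add up to at most $\sum_j\gamma\mu_j\le1/4$. So $\err:=\max_{0\le t\le N}\err_t$ satisfies $\err\le\tr[G]+(2\err+\nu)/4$, that is, $2\err+\nu\le4\tr[G]+2\nu$. Now insert Eq.~\eqref{eq:increment} into Eq.~\eqref{eq:volterra} with $t=N$.
\end{proof}

\subsection{Upper Bound of the Variance Term}\label{sec:weights}

An early sample is damped by the steps that follow it, and a late sample has a small stepsize.

\begin{lemma}[No sample has large weight]\label{lem:weights}
For all $s$ and $j$, we have $w_{s,N}(\mu_j)\le2/\neff$. Consequently, $S\le2D/\neff$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_j$. If $s\le N'$, Part 1 of Fact~\ref{fact:steps} and the inequality $ue^{-u}\le1/e$ give
\begin{align*}
w_{s,N}(\mu)\le\gamma_s\mu\exp(-\neff\gamma_s\mu/4)\le4/(e\neff).
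\end{align*}
If $s>N'$, Part 2 of that fact and Eq.~\eqref{eq:small} give $w_{s,N}(\mu)\le4\gamma\mu/N\le1/\neff$. Finally, $\sum_{j,s}w_{s,N}(\mu_j)=D$ by Eq.~\eqref{eq:telescope}, which yields the bound on $S$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Excess Error for Multiple Regression}\label{sec:excess}

This section is needed only for Theorem~\ref{thm:parts}. Section~\ref{sec:split} splits $B$ into approximation and bias, and Section~\ref{sec:var} identifies $S$ with the variance term.

\subsection{Separating Approximation from Bias}\label{sec:split}

\begin{lemma}[Approximation and bias]\label{lem:split}
The following hold.
\begin{itemize}
\item Part 1. $\E[\appr]=\Theta(M^{1-a})$.
\item Part 2. $B=\E[\appr]+\bias$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q:=I-\sum_jv_jv_j^\top$ be the projection onto the orthogonal complement of the range of $A$. By Eq.~\eqref{eq:loss}, $\appr=\min_V\|AV-G^{1/2}W^*\|_F^2=\|QG^{1/2}W^*\|_F^2$. Hence $\E[\appr]=\|QG^{1/2}\|_F^2$.

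{\bf Part 1.} Fix $\gamma=c$ and let $N\to\infty$. Then $T\to\infty$, so $\Pi\to Q$ in operator norm and eventually $k=M$. Pass to the limit in Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

{\bf Part 2.} We have $AV^*=(I-Q)G^{1/2}W^*$, $A\prod_t(I-\gamma_tA^\top A)=\Pi A$, and $\Pi Q=Q\Pi=Q$. Thus $\bias=\E\|\Pi AV^*\|_F^2=\|(\Pi-Q)G^{1/2}\|_F^2$. Since $Q(\Pi-Q)=0$, the claim is Pythagoras' theorem.
\end{proof}

\subsection{Matching Bounds for the Variance Term}\label{sec:var}

\begin{lemma}[Variance]\label{lem:var}
$S=\Theta(\vari)$.
\end{lemma}
\begin{proof}
Fix $\mu=\mu_j$, and put $w_s:=w_{s,N}(\mu)$ and $\theta:=\min\{1,\neff\gamma\mu\}$. It suffices to show that $\sum_sw_s^2=\Theta(\theta^2/\neff)$.

Lemma~\ref{lem:weights} and Eq.~\eqref{eq:telescope} give $\max_sw_s\le2\theta/\neff$ and $\sum_sw_s\le\min\{1,T\mu\}\le3\theta$. Their product is the upper bound.

For the lower bound, let $\tau\ge0$ be the first index with $\neff\gamma_\tau\mu\le1$. By Part 2 of Fact~\ref{fact:steps} and Eq.~\eqref{eq:small}, we have $\tau\le N'$. The stepsize at most halves in one step, so $\neff\gamma_\tau\mu\ge\theta/2$. Each of the $\lfloor\neff\rfloor\ge\neff/2$ indices $s$ after $\tau$ therefore satisfies
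\begin{align*}
w_s\ge\frac{\gamma_\tau\mu}2\exp\Big(-2\mu\sum_{t>\tau}\gamma_t\Big)\ge\frac{e^{-6}\,\theta}{4\neff},
\end{align*}
where the first step uses Part 1 of Fact~\ref{fact:steps} and $1-u\ge e^{-2u}$ on $[0,1/2]$, and the second uses Part 3. Squaring and summing over these $s$ gives the lower bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the scaling law for sketched multiple and kernel regression, with matching upper and lower bounds. Keeping approximation and bias together removes the inverse of the sketched covariance from the argument. What remains is governed by the columns of $\Pi G^{1/2}$ and by the trace of $I-\Pi$.

The distribution of the sketch enters only through Lemma~\ref{lem:sketch}. Any full-rank sketch with the two properties listed there obeys the same law, and it would be interesting to know which sparse or structured sketches have them.

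\appendix
\section{The Implicit Conditions}\label{app:conditions}

Our statements spell out some conditions that are not printed in Theorems~4.5 and~4.6 of \cite{cgl25}. We explain why none of them can be dropped. In the examples, $p=1$ and $\varepsilon$ is an independent uniform sign.

\paragraph{The bound $\nu<\infty$.}
This condition is used in the proof in \cite{cgl25}, and it does not follow from $\sigma^2<\infty$. Let $z:=\langle g,e_1\rangle$ and $\xi:=\varepsilon e^{z^2/4}/\sqrt{1+z^2}$. Then $\E[\xi\mid x]=0$ and $\sigma^2=\sqrt{\pi/2}$, but $\E[\xi^2z^2]=\infty$. The last update has the form $U_N=X+\gamma_N\xi_NKg_N$, where $X$ does not depend on the last sign. Averaging over that sign, and then applying Jensen's inequality given $z$, yields
\begin{align*}
\E\|U_N\|^2\ge\gamma_N^2\,\E[\xi^2\|Kg\|^2]\ge\gamma_N^2\|Ke_1\|^2\,\E[\xi^2z^2]=\infty
\end{align*}
for almost every $R$. So Eq.~\eqref{eq:law} fails for this noise.

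\paragraph{The size of the noise.}
For noise independent of $x$, Lemma~\ref{lem:risk} shows that the reducible error is at least $\sigma^2S$, and $S>0$ does not depend on $\sigma$. The upper constant in Eq.~\eqref{eq:law} must therefore depend on a bound for the noise. Accordingly, \cite{lwk24} state the law for $\sigma^2=\Theta(1)$. The first display of Theorem~\ref{thm:main} covers every noise level, including zero.

\paragraph{The training length.}
As $\gamma\to0$ with $N$ fixed, the last term of Eq.~\eqref{eq:law} diverges while the error stays bounded. So that formula requires $\neff\gamma=\Omega(1)$. The first display of Theorem~\ref{thm:main} covers the remaining range as well.

\paragraph{The dimension.}
If the power law holds for every positive integer $i$, then $d=\infty$ and $d\ge2M$ is automatic. For finite $d$ some gap is needed, because $\appr=0$ when $d\le M$. The factor $2$ is used only in Lemma~\ref{lem:lower}. Replacing $2n$ there by $\lceil(1+\delta)n\rceil$ proves both theorems whenever $d\ge(1+\delta)M$, with constants that also depend on $\delta>0$.

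\paragraph{The bound $\nu_0=\Omega(\sigma^2)$.}
This is used only for the lower bound in Part 3 of Theorem~\ref{thm:parts}. That bound is taken in \cite{cgl25} from \cite[Corollary~3.4]{wzb22b}, where the noise is independent of $x$ and so $\nu_0=\sigma^2$. To see that a condition is needed, let $d<\infty$, $E:=\{\|g\|\le1/\sigma\}$ and $\xi:=\varepsilon\sigma\mathbf 1_E/\sqrt{\Pr[E]}$. This noise has variance $\sigma^2$ and admits $\nu=1$. Lemmas~\ref{lem:risk}, \ref{lem:split} and~\ref{lem:var} give $\E[\excess]\le\bias+O(\vari)$ for every $\sigma$, which is not $\Omega(\sigma^2\vari)$ as $\sigma\to\infty$.

\begin{thebibliography}{WZB+22b}

\bibitem[Bac17]{bac17} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[BAP24]{bap24} B.~Bordelon, A.~Atanasov, and C.~Pehlevan. A dynamical model of neural scaling laws. In \emph{ICML}, 2024.

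\bibitem[CDV07]{cdv07} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 2007.

\bibitem[CGL+25]{cgl25} Y.~Chen, X.~Guo, X.~Li, Y.~Liang, Z.~Shi, and Z.~Song. Scaling law phenomena across regression paradigms: Multiple and kernel approaches. arXiv:2503.01314, 2025.

\bibitem[CZZ26]{czz26} Z.~Chen, Z.~Zhou, and D.-X.~Zhou. Scaling laws for dynamic mini-batch SGD in sketched linear regression. arXiv:2605.24316, 2026.

\bibitem[GKKN19]{gkkn19} R.~Ge, S.~M.~Kakade, R.~Kidambi, and P.~Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. In \emph{NeurIPS}, 2019.

\bibitem[HBM+22]{hbm22} J.~Hoffmann, S.~Borgeaud, A.~Mensch, et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

\bibitem[HMT11]{hmt11} N.~Halko, P.-G.~Martinsson, and J.~A.~Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.

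\bibitem[KMH+20]{kmh20} J.~Kaplan, S.~McCandlish, T.~Henighan, et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

\bibitem[LCH+25]{lch25} B.~Li, F.~Chen, Z.~Huang, L.~Wang, and L.~Wu. Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. arXiv:2509.19189, 2025.

\bibitem[LM00]{lm00} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28, 2000.

\bibitem[LWB25]{lwb25} L.~Lin, J.~Wu, and P.~L.~Bartlett. Improved scaling laws in linear regression via data reuse. arXiv:2506.08415, 2025.

\bibitem[LWK+24]{lwk24} L.~Lin, J.~Wu, S.~M.~Kakade, P.~L.~Bartlett, and J.~D.~Lee. Scaling laws in linear regression: Compute, parameters, and data. In \emph{NeurIPS}, 2024. arXiv:2406.08466.

\bibitem[MMO+25]{mmo25} A.~Meterez, D.~Morwani, C.-A.~Oncescu, J.~Wu, C.~Pehlevan, and S.~Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

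\bibitem[MRS22]{mrs22} A.~Maloney, D.~A.~Roberts, and J.~Sully. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.

\bibitem[PPXP24]{ppxp24} E.~Paquette, C.~Paquette, L.~Xiao, and J.~Pennington. 4+3 phases of compute-optimal neural scaling laws. In \emph{NeurIPS}, 2024. arXiv:2405.15074.

\bibitem[TV10]{tv10} T.~Tao and V.~Vu, with an appendix by M.~Krishnapur. Random matrices: Universality of ESDs and the circular law. \emph{Annals of Probability}, 38, 2010.

\bibitem[WBG+26]{wbg26} G.~G.~Wen, A.~Bietti, N.~Ghosh, T.~Misiakiewicz, and D.~Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

\bibitem[WZB+22a]{wzb22a} J.~Wu, D.~Zou, V.~Braverman, Q.~Gu, and S.~M.~Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. In \emph{ICML}, 2022. arXiv:2110.06198.

\bibitem[WZB+22b]{wzb22b} J.~Wu, D.~Zou, V.~Braverman, Q.~Gu, and S.~M.~Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. In \emph{NeurIPS}, 2022. arXiv:2208.01857.

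\end{thebibliography}

\end{document}
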